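# Note: A Short Proof of the Limit Theorem for the Randomized Midpoint Rule

Claude

*Autonomous unpublished manuscript*

Suppose that a twice continuously differentiable function on $[0,1]$ is evaluated at $n$ independent uniform points, and that each value is weighted by the length of the subinterval nearest to its point. DiCiccio and Glynn (1995) found the limit distribution of $n^2$ times the resulting integration error. This note gives a short, self-contained proof of their theorem under the same hypothesis. The error is written exactly as two end terms plus an integral over the intervals that contain no sample point. The limit then follows from the probability that a given set is missed by the sample.

(*Simulation; Monte Carlo Methods; Numerical Integration*)

## 1. Introduction

A Monte Carlo estimate of an integral ordinarily gives every function evaluation the same weight, and its error is then typically of order $n^{-1/2}$. For smooth integrands in one dimension, weights that depend on the sample points do much better. Yakowitz, Krimmel, and Szidarovszky (1978) bounded the mean squared error of several such schemes. DiCiccio and Glynn (1995) obtained the limit distribution of the error for a randomized midpoint rule, with normalization $n^2$, assuming that the integrand is twice continuously differentiable. In closely related work, Einmahl and van Zuijlen (1998) studied the trapezoidal rule based on a uniform sample together with the endpoints 0 and 1. For smooth integrands, they found the same rate but a degenerate limit.

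The argument of DiCiccio and Glynn, which is the only published proof of their theorem known to us, follows the spacings of the sample one at a time. It combines a Taylor expansion, summation by parts, a Poisson process representation of the order statistics, and a strong law applied on blocks with random endpoints. The two end intervals require further estimates.

This note proves the theorem without those tools. Rather than summing over the random spacings, we integrate over all fixed subintervals of $[0,1]$ and ask whether each one is empty. The only fact needed about the sample is that a set of length $p$ is missed with probability $(1-p)^n$. Computing the moments of a random integral from probabilities of this kind is a classical device of coverage theory, due to Robbins (1944). Related laws of large numbers are well established in geometric probability; see, for example, Penrose and Yukich (2003). Our contribution is to put the integration error in a form to which the device applies directly, with no remainder term.

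## 2. Description of the Main Result

Let $U_1,\ldots,U_n$ be independent uniform $[0,1]$ random variables, and let $U_1(n)<\cdots<U_n(n)$ be their values in increasing order. Put $L_0(n)=0$, $L_n(n)=1$, and $L_i(n)=(U_i(n)+U_{i+1}(n))/2$ for $i=1,\ldots,n-1$. The integral and its randomized midpoint estimator are

$$\alpha=\int_0^1 f(x)\,dx,\qquad \hat\alpha_n=\sum_{i=1}^n f(U_i(n))\,(L_i(n)-L_{i-1}(n)).$$

Thus $\hat\alpha_n$ is the integral obtained when each $f(x)$ is replaced by the value of $f$ at the sample point nearest to $x$. The following theorem is proved in the Appendix, where $\Rightarrow$ denotes weak convergence, as it does here.

**Theorem 1** (DiCiccio and Glynn 1995). *Let $f$ be twice continuously differentiable on $[0,1]$, and let $Y_0$ and $Y_1$ be independent exponential random variables with mean 1. Then, as $n\to\infty$,*

$$n^2(\hat\alpha_n-\alpha)\Rightarrow \frac{f'(0)}{2}(Y_0^2-1)-\frac{f'(1)}{2}(Y_1^2-1). \tag{2.1}$$

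The proof rests on one identity. Call an interval *empty* if it lies in $[0,1]$ and contains no sample point. Let $A_n=U_1(n)$ and $B_n=1-U_n(n)$ be the distances from the sample to the two endpoints. Then

$$2(\hat\alpha_n-\alpha)=A_n[f(A_n)-f(0)]-B_n[f(1)-f(1-B_n)]+W_n, \tag{2.2}$$

where

$$W_n=\iint_{\substack{0<x<y<1\\ (x,y)\text{ empty}}}[f'(y)-f'(x)]\,dx\,dy .$$

The first two terms of (2.2) produce $Y_0^2$ and $Y_1^2$. The third produces the constants, because $n^2W_n\to f'(1)-f'(0)$ in mean square. The quantity $W_n/2$ is the error of the trapezoidal rule with the endpoints included, so its degenerate limit is of the kind found by Einmahl and van Zuijlen (1998). We prove that limit directly. The formula for $W_n$ is the classical first-derivative remainder of the trapezoidal rule (see, for example, Grant and Talvila 2019, §3), rewritten as a double integral.

It is natural to try instead to shorten the original proof with the more familiar trapezoidal remainder. This leads to the sum $\frac1{12}\sum_i f''(\xi_i)D_i^3$, where $D_i$ is the length of the $i$th gap and $\xi_i$ is some point in it. Both factors are random, and the terms are dependent. The usual treatment then needs three further steps: a representation of the $D_i$ by exponential variables, a uniform estimate that replaces $f''(\xi_i)$ by $f''(i/n)$, and a weighted law of large numbers. In $W_n$ the integrand is deterministic, and chance enters only through whether an interval is empty. Dominated convergence takes the place of all three steps.

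In particular, the proof never uses the continuity of $f''$. It applies equally when $f$ is differentiable and $f'$ is Lipschitz. In that case $f''$ exists almost everywhere and integrates to $f'(1)-f'(0)$. One takes $M$ in the Appendix to be the Lipschitz constant, and the limits (A.3) hold for almost every $x$ and $y$, which is all that is needed.

## 3. Conclusions

The limit theorem of DiCiccio and Glynn follows from an exact formula for the error and the probability that a set contains no sample point. The formula also separates the two sources of the limit (2.1). Its randomness comes from the two end gaps, and its constant term comes from averaging the increments of $f'$ over the empty intervals.

## Appendix

PROOF OF THEOREM 1. A fixed union of intervals in $[0,1]$ of total length $\ell/n$ contains no sample point with probability $(1-\ell/n)^n$, and

$$(1-\ell/n)^n\le e^{-\ell}\quad(0\le\ell\le n),\qquad (1-\ell/n)^n\to e^{-\ell}\quad(n\to\infty). \tag{A.1}$$

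*The identity (2.2).* Almost surely, the sample cuts $[0,1]$ into $n+1$ gaps, and an interval $(x,y)$ is empty exactly when it lies in one of them. For a gap $[u,v]$,

$$\begin{aligned}
\iint_{u<x<y<v}[f'(y)-f'(x)]\,dx\,dy
&=\int_u^v[f(v)-f(x)]\,dx-\int_u^v[f(y)-f(u)]\,dy\\
&=(v-u)[f(u)+f(v)]-2\int_u^v f(x)\,dx.
\end{aligned}\tag{A.2}$$

On an interior gap, the estimator uses $f(u)$ on the left half and $f(v)$ on the right half. Hence $(v-u)[f(u)+f(v)]$ is precisely the contribution of that gap to $2\hat\alpha_n$. The first gap contributes $2A_nf(A_n)$ rather than $A_n[f(0)+f(A_n)]$, and the last contributes $2B_nf(1-B_n)$ rather than $B_n[f(1-B_n)+f(1)]$. Summing (A.2) over the gaps, with these two corrections, gives (2.2).

*The integral term.* The substitution $y=x+s/n$ gives

$$n^2W_n=\int_0^1\!\!\int_0^\infty Z_n(x,s)\,ds\,dx,$$

where $Z_n(x,s)=n[f'(x+s/n)-f'(x)]$ if $(x,x+s/n)$ is empty, and $Z_n(x,s)=0$ otherwise. Fix $s,t>0$ and distinct $x,y\in(0,1)$. For large $n$, the intervals $(x,x+s/n)$ and $(y,y+t/n)$ are disjoint and lie in $[0,1]$. By (A.1) and the definition of $f''$,

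$$EZ_n(x,s)\to f''(x)\,se^{-s},\qquad E[Z_n(x,s)Z_n(y,t)]\to f''(x)\,se^{-s}\cdot f''(y)\,te^{-t}. \tag{A.3}$$

Let $M=\max|f''|$. Then $|Z_n(x,s)|\le Ms$, and $P(Z_n(x,s)\ne0)\le e^{-s}$ by (A.1). Thus, for all $n$, $x$, $y$, $s$, and $t$,

$$E|Z_n(x,s)|\le Mse^{-s},\qquad E|Z_n(x,s)Z_n(y,t)|\le M^2st\,e^{-\max(s,t)}\le M^2st\,e^{-(s+t)/2}.$$

These bounds are integrable, so Fubini's theorem and dominated convergence allow us to integrate (A.3). We obtain $E[n^2W_n]\to c$ and $E[(n^2W_n)^2]\to c^2$, where

$$c=\int_0^1\!\!\int_0^\infty f''(x)\,se^{-s}\,ds\,dx=f'(1)-f'(0).$$

Therefore $n^2W_n\to c$ in mean square, and hence in probability.

*The end terms.* For $s,t\ge0$, the event $\{nA_n>s,\ nB_n>t\}$ occurs exactly when $[0,s/n]\cup[1-t/n,1]$ contains no sample point. By (A.1), its probability tends to $e^{-s-t}$, so $(nA_n,nB_n)\Rightarrow(Y_0,Y_1)$. In particular, $A_n$ and $B_n$ tend to 0 in probability, so the two difference quotients below tend in probability to $f'(0)$ and $f'(1)$. By (2.2) and Slutsky's theorem,

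$$\begin{aligned}
2n^2(\hat\alpha_n-\alpha)
&=\frac{f(A_n)-f(0)}{A_n}\,(nA_n)^2-\frac{f(1)-f(1-B_n)}{B_n}\,(nB_n)^2+n^2W_n\\
&\Rightarrow f'(0)Y_0^2-f'(1)Y_1^2+f'(1)-f'(0).
\end{aligned}$$

Dividing by 2 gives (2.1). ∎
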